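# A short proof of the functional partial canonical correlation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Renaut characterized the partial canonical correlations of three Hilbert space indexed processes by inverting a block covariance operator and orthogonalizing a direct sum of three subspaces. A shorter proof is given in which each process is treated as an operator. The singular value characterization comes from a polar decomposition, and their operator formula comes from the definition of an adjoint. The proof requires neither compactness nor bounded inverses. Examples show that both can fail under the original assumptions.

*Keywords:* congruence; Hilbert space indexed process; partial canonical correlation; polar decomposition

## 1. Introduction

Canonical correlation analysis (CCA) measures the linear association between two families of random variables. Partial canonical correlation analysis (PCCA) does the same after the linear effect of a third family has been removed. This paper gives a short proof of the main theorem of Huang and Renaut [8], which describes PCCA for the processes that arise in functional data analysis.

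Let $X_1,X_2,X_3$ be centered random elements of a real separable Hilbert space $\mathcal H$, with $\mathbb E\|X_i\|^2<\infty$. Write $(\lambda_{ij},\phi_{ij})$ for the positive eigenvalues and orthonormal eigenvectors of the covariance operator $S_i$ of $X_i$. The reproducing kernel space $\mathcal H(S_i)$ has orthonormal basis $\{\lambda_{ij}^{1/2}\phi_{ij}\}_j$, and it indexes the process

$$
Z_i\Big(\sum_j c_j\lambda_{ij}^{1/2}\phi_{ij}\Big)=\sum_j c_j\lambda_{ij}^{-1/2}\langle X_i,\phi_{ij}\rangle,\qquad \sum_jc_j^2<\infty .
$$

Let $L_0^2$ be the space of centered, square integrable random variables, with covariance as inner product. The standardized scores $\lambda_{ij}^{-1/2}\langle X_i,\phi_{ij}\rangle$ are orthonormal, so $Z_i:\mathcal H(S_i)\to L_0^2$ is a linear isometry. The operators defined in [8] by $\operatorname{Cov}(Z_if,Z_jg)=\langle f,C_{ij}g\rangle$ are therefore

$$
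C_{ij}=Z_i^*Z_j .
$$

Norms, inner products and adjoints are always those of the spaces between which the operators act. For $i,j\in\{2,3\}$, put $C_{ij.1}=C_{ij}-C_{i1}C_{1j}$.

Huang and Renaut reduce PCCA to the eigenvalue problem for an operator $B^*B$, whose definition is recalled in Section 3. Their Theorem 3.1 is the formula

$$
B^*B(0,0,\tilde f)=\big(0,0,\,C_{32.1}C_{22.1}^{-1}C_{23.1}C_0^{-1}\tilde f\big),
\qquad C_0=C_{33.1}-C_{32.1}C_{22.1}^{-1}C_{23.1}. \tag{1.1}
$$

From it they conclude that the partial canonical correlations are the singular values of

$$
C_{33.1}^{-1/2}C_{32.1}C_{22.1}^{-1/2}. \tag{1.2}
$$

Both statements are proved below, together with their expressions for the canonical variables.

For random vectors, CCA is due to Hotelling [6] and PCCA to Roy [12]; see also Rao [11]. Eubank and Hsing [5] developed the reproducing kernel formulation of CCA for processes. The argument in [8] builds on that formulation. It uses strict norm bounds, the inverse of a $3\times3$ operator matrix and Sunder's decomposition of a direct sum [13], and then computes several projections, $B$ and $B^*$ in turn. Dauxois *et al.* [4] study canonical analysis relative to a closed subspace. Hsing and Eubank [7, Chapter 10] give a textbook account that, as I recall it, also treats PCCA through Sunder's decomposition. These last two works are cited from memory.

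The tools used here are classical. Obtaining canonical correlations from orthonormal coordinates is the method of Björck and Golub [3], and the factorization in Section 2 is of the kind introduced by Baker [2]. I claim no novelty for that step. The operator $B$ is a tangent operator for a pair of subspaces, like the matrices studied by Zhu and Knyazev [15], and $C_0$ is a Schur complement in the sense of Anderson and Trapp [1]. The simplification comes from using the Loève–Parzen congruence [10] in the direction in which it is an adjoint. Then (1.1) can be read off without computing either $B$ or $B^*$ in coordinates.

One correction is needed. Proposition 2.1 and Theorem 2.1 of [8] assert that, in the absence of perfect correlation, $C_{ij}$ has norm less than one and is compact for $i\ne j$. Example 2.1 shows that both assertions are false. Compactness has to be assumed, as it is in the Hilbert–Schmidt condition of Yamamoto and Terada [14] for the multiple-set problem. Theorem 3.1 below uses neither assertion and determines exactly where (1.1) holds. When the $C_{ij}$ are compact, Corollary 3.1 recovers the conclusions of [8] as printed.

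The next section treats two processes. Section 3 applies the result to residuals and proves the main theorem.

## 2. CCA

The two processes will be labeled 2 and 3, with the label 1 reserved for the process to be removed. Let $R_i:\mathcal H(S_i)\to L_0^2$, $i=2,3$, be bounded and one-to-one, and let $\mathcal R_i$ be the closure of the range of $R_i$. Ordinary CCA is the case $R_i=Z_i$.

The $k$th canonical correlation is the supremum of $\operatorname{Cov}(y_2,y_3)$ over unit variance $y_i\in\mathcal R_i$ that are uncorrelated with the earlier canonical variables in $\mathcal R_i$. A maximizing pair gives the $k$th canonical variables. The recursion continues as long as maximizers exist.

The singular values and vectors of a bounded operator $T$ are defined by the same recursion, applied to $\langle Tu,v\rangle$ over unit vectors $u,v$. Maximizers satisfy

$$
Tu=\rho v,\qquad T^*v=\rho u,\qquad \|u\|=\|v\|=1, \tag{2.1}
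$$

and they exist when $T$ is compact. The Appendix recalls the proof of these standard facts.

Put $A_i=(R_i^*R_i)^{1/2}$, so that $\|A_if\|=\|R_if\|$. Being self-adjoint and one-to-one, $A_i$ has dense range. Hence $A_if\mapsto R_if$ extends to an isometry $V_i:\mathcal H(S_i)\to L_0^2$ with range $\mathcal R_i$. This gives the polar decomposition $R_i=V_iA_i$. Define

$$
T=V_3^*V_2 .
$$

**Proposition 2.1.** *The operator $T$ is the unique bounded extension of $A_3^{-1}R_3^*R_2A_2^{-1}$. The canonical correlations are the singular values of $T$, and the canonical variables are $V_2u$ and $V_3v$ for the corresponding singular vectors $u,v$.*

*Proof.* The first statement holds because $R_3^*R_2=A_3TA_2$ and $A_2$ has dense range. For the second, $V_i$ maps $\mathcal H(S_i)$ onto $\mathcal R_i$ preserving inner products, and $\operatorname{Cov}(V_2u,V_3v)=\langle Tu,v\rangle$. The two recursions therefore have the same objective and the same constraints. ∎

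For $R_i=Z_i$ one has $A_i=I$ and $T=C_{32}$. Even in this case the suprema need not be attained.

**Example 2.1.** Let $\{e_j\}$ be orthonormal in $\mathcal H$, let the $\xi_j,\eta_j$ be independent standard normal variables, and put $r_j=j/(j+1)$. Take

$$
X_2=\sum_{j\ge1} j^{-1}\xi_je_j,\qquad X_3=\sum_{j\ge1} j^{-1}\Big(r_j\xi_j+\sqrt{1-r_j^2}\,\eta_j\Big)e_j .
$$

In the orthonormal bases of Section 1, $C_{32}=\operatorname{diag}(r_j)$. Since $\|C_{32}u\|<\|u\|$ for every $u\neq0$, no pair $Z_2u,Z_3v$ is perfectly correlated. Nevertheless $\|C_{32}\|=1$, the operator is not compact, and the first canonical correlation is not attained. Knyazev *et al.* [9] give a spectral theory of angles between subspaces that covers such cases.

## 3. PCCA

The projection onto the range of $Z_1$ is $P_1=Z_1Z_1^*$. From now on $R_2$ and $R_3$ are the residual processes, for which

$$
R_i=(I-P_1)Z_i,\qquad R_i^*R_j=Z_i^*(I-Z_1Z_1^*)Z_j=C_{ij.1}. \tag{3.1}
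$$

Two nonzero centered variables are perfectly correlated exactly when they are proportional. The hypotheses of [8], which exclude perfect correlation of $Z_1$ with $Z_2$ or $Z_3$ and between the residuals, can thus be stated as follows.

**Assumption 3.1.** $R_2$ and $R_3$ are one-to-one.

**Assumption 3.2.** $\operatorname{ran}R_2\cap\operatorname{ran}R_3=\{0\}$.

Assumption 3.1 is in force throughout, so Section 2 applies with $A_i=C_{ii.1}^{1/2}$. Assumption 3.2 is needed only in Corollary 3.1.

Let $\mathcal N_k$ be the closure of $\sum_{i\le k}\operatorname{ran}Z_i$, with $\mathcal N_0=\{0\}$. Let $P_k$ be the projection onto $\mathcal L_k=\mathcal N_k\cap\mathcal N_{k-1}^\perp$. Since $P_kZ_i=0$ for $i<k$, the range of $P_kZ_k$ is dense in $\mathcal L_k$. In particular, $P_2Z_2=R_2$ gives $\mathcal L_2=\mathcal R_2$ and $P_2=V_2V_2^*$.

Split $R_3$ into its two orthogonal parts,

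$$
R_3=F+E,\qquad F=P_2Z_3=P_2R_3,\qquad E=P_3Z_3,
$$

and set

$$
K=F^*F=A_3TT^*A_3,\qquad C_0=E^*E=C_{33.1}-K. \tag{3.2}
$$

These are the operators in (1.1). Indeed, if $C_{22.1}g=C_{23.1}f$, then $R_2^*(R_3f-R_2g)=0$ by (3.1). Hence $Ff=R_2g$ and $Kf=R_3^*R_2g$, that is,

$$
Kf=C_{32.1}C_{22.1}^{-1}C_{23.1}f \tag{3.3}
$$

whenever the right side is defined. If $C_{22.1}^{-1}$ is unbounded, the product in (1.1) is read as $W^*W$ with $W=C_{22.1}^{-1/2}C_{23.1}=T^*A_3$. This equals $K$ on the whole space.

It remains to recall $B$. On $\mathcal H_0=\bigoplus_i\mathcal H(S_i)$ define $Z(f_1,f_2,f_3)=\sum_iZ_if_i$ and $Q=Z^*Z=[C_{ij}]$. In [8], $\mathcal H(Q)$ is the range of $Q$, normed so that $\Psi:Qx\mapsto Zx$ is an isometry. Since $Qx=Z^*(Zx)$, the inverse of this congruence is

$$
\Psi^{-1}y=Z^*y=(Z_1^*y,\,Z_2^*y,\,Z_3^*y). \tag{3.4}
$$

The map $Z^*$ is one-to-one on $\mathcal N_3=\overline{\operatorname{ran}Z}$. To have a complete space in all cases, take $\mathcal H(Q)=Z^*\mathcal N_3$ with $\|Z^*y\|_{\mathcal H(Q)}=\|y\|$. This adds nothing when $Q$ has a bounded inverse.

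The subspaces used in [8] are $M_k=\Psi^{-1}(\operatorname{ran}Z_k)$ and their successive orthogonal complements $L_k=\Psi^{-1}\mathcal L_k$, as defined in the Appendix of that paper. The operator in (1.1) acts from $L_3$ to $L_2$ and is

$$
B=P_{L_2|M_3}\,(P_{L_3|M_3})^{-1},
$$

where $P_{L|M}$ is the projection onto $L$ restricted to $M$. The inverse here exists exactly when $E$, or equivalently $C_0$, is one-to-one. Without that condition neither side of (1.1) has a meaning.

**Theorem 3.1.**

(a) *The partial canonical correlations are the singular values of $T$, which is the unique bounded extension of (1.2). The partial canonical variables are $V_2u$ and $V_3v$ for the corresponding singular vectors.*

*Suppose now that $B$ exists.*

(b) *Every $h\in L_3$ has the form $(0,0,\tilde f)$, and*

$$
B^*Bh=(0,0,KC_0^{-1}\tilde f).
$$

*The left side is defined exactly when the right side is defined and lies in $L_3$. If $C_0$ has a bounded inverse, this is so for every $h\in L_3$.*

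(c) *Let $h$ be a unit eigenvector of $B^*B$ with eigenvalue $\alpha^2$, where $\alpha>0$. Then (2.1) has a solution with*

$$
\rho=\frac{\alpha}{\sqrt{1+\alpha^2}},\qquad V_2u=\Psi\Big(\frac{Bh}{\alpha}\Big),\qquad V_3v=\Psi\Big(\frac{h+Bh}{\sqrt{1+\alpha^2}}\Big).
$$

*If $C_{33.1}$ has a bounded inverse, every solution of (2.1) with $\rho>0$ arises in this way.*

*Proof.* (a) This is Proposition 2.1 combined with (3.1).

(b) The operator $\hat B=\Psi B\Psi^{-1}$ has domain $\operatorname{ran}E$, which is dense in $\mathcal L_3$, and by definition $\hat BE=F$. For $z\in\mathcal L_3$, (3.4) reads

$$
\Psi^{-1}z=(0,0,E^*z). \tag{3.5}
$$

Thus $h=(0,0,\tilde f)$ is in the domain of $B$ exactly when $\tilde f=C_0f$ for some $f$, and then $\Psi h=Ef$. For $z\in\mathcal L_3$, the definition of the adjoint gives

$$
\hat B^*\hat BEf=z
\iff \langle Ff,Fg\rangle=\langle z,Eg\rangle\ \text{ for all } g
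\iff E^*z=Kf .
$$

By (3.5), the last condition says that $\Psi^{-1}z=(0,0,Kf)$. This proves the formula and the statement about domains. If $C_0$ is onto, every triple $(0,0,\tilde f)$ equals $\Psi^{-1}EC_0^{-1}\tilde f\in L_3$, so no restriction remains.

(c) Write $\Psi h=Ef$ and $\rho^2=\alpha^2/(1+\alpha^2)$. By (b), (3.2) and the injectivity of $A_3$,

$$
B^*Bh=\alpha^2h
\iff Kf=\alpha^2C_0f
\iff Kf=\rho^2A_3^2f
\iff TT^*A_3f=\rho^2A_3f. \tag{3.6}
$$

For a unit eigenvector, $\|Ef\|=1$, so $\|Ff\|^2=\alpha^2$ and $\|A_3f\|^2=1+\alpha^2$. Hence $v=A_3f/\sqrt{1+\alpha^2}$ and $u=T^*A_3f/\alpha$ satisfy (2.1). The stated expressions follow from

$$
V_2T^*A_3f=Ff=\Psi(Bh),\qquad V_3A_3f=Ef+Ff=\Psi(h+Bh).
$$

Conversely, suppose that $A_3$ is onto and that (2.1) holds with $\rho>0$. Write $v=A_3g$. By (3.2), $1-\rho^2=\|Eg\|^2>0$. Now apply (3.6) with $f=g/\|Eg\|$ and $\alpha=\rho/\sqrt{1-\rho^2}$. ∎

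Taking $X_1=0$ gives $K=C_{32}C_{23}$ and $C_0=I-C_{32}C_{23}$. After relabeling, part (b) is then the two-process formula, Theorem 2.2 of [8].

The compactness relied on in [8] removes every qualification about domains. The following corollary is proved in the Appendix.

**Corollary 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold and that $C_{12},C_{13},C_{23}$ are compact. Then $C_{22.1}$, $C_{33.1}$, $C_0$ and $Q$ have bounded inverses, and (1.1) holds as written on all of $L_3$. The operator (1.2) is compact, and all the partial canonical correlations are attained. The first equals $\alpha/\sqrt{1+\alpha^2}$, where $\alpha^2$ is the largest eigenvalue of $B^*B$.*

Under the two assumptions alone, the qualifications in Theorem 3.1(b) cannot be dropped.

**Example 3.1.** Add to Example 2.1 an $X_1$ independent of $(X_2,X_3)$. Both assumptions hold, and $C_0=\operatorname{diag}(1-r_j^2)$. Thus $E$ is one-to-one but not bounded below. Its range is not closed, so $B$ is defined only on a proper dense subspace of $L_3$.

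It can also happen that $B$ does not exist. Let the $\xi_j,\eta_j,\zeta_j$ be independent standard normal variables, and take $X_i=\sum_{j\ge1}j^{-1}s_{ij}e_j$ with

$$
s_{1j}=\xi_j,\qquad s_{2j}=\sqrt{1-4^{-j}}\,\xi_j+2^{-j}\eta_j,\qquad
s_{31}=\sqrt3\sum_{j\ge1}2^{-j}\eta_j,\qquad s_{3j}=\zeta_j\quad(j\ge2).
$$

Then $R_3=Z_3$, while $R_2$ sends the element with coordinates $c\in\ell^2$ to $\sum_j2^{-j}c_j\eta_j$. Both maps are one-to-one. A common element of their ranges must be a multiple of $s_{31}$, and $s_{31}\notin\operatorname{ran}R_2$ because it would require $c_j=\sqrt3$ for all $j$. So both assumptions hold. However, $s_{31}\in\mathcal R_2=\mathcal L_2$, so $E$ is not one-to-one and neither $B$ nor $C_0^{-1}$ exists. Theorem 3.1(a) still applies.

## 4. Summary

The proof rests on two observations. The polar decompositions $R_i=V_iA_i$ identify PCCA with the singular value problem for $V_3^*V_2$. The relations $\hat BE=F$ and $\Psi^{-1}z=(0,0,E^*z)$ give the formula for $B^*B$. The norm estimates, the block inverse of $Q$, the direct sum argument, Sunder's theorem and the coordinate formulas for the projections, $B$ and $B^*$ are all avoided.

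Nothing in the argument requires the $X_i$ to take values in the same space. To remove several processes at once, take $X_1$ to be the vector of those processes in the direct sum of their spaces.

## Technical Appendix

This Appendix verifies the facts about singular values quoted in Section 2 and proves Corollary 3.1. Two textbook results are used. A compact operator on a nonzero Hilbert space attains its norm at a unit vector. If $J$ is compact and $I+J$ is one-to-one, then $I+J$ has a bounded inverse on the whole space (the Fredholm alternative).

**Lemma A.1.** *For a bounded operator $T$, the successive maximizers $u_k,v_k$ of $\langle Tu,v\rangle$ satisfy (2.1), with $\rho$ equal to the $k$th supremum $\rho_k$. If $T$ is compact, maximizers exist as long as admissible unit vectors remain.*

*Proof.* Assume (2.1) for the first $k-1$ pairs. Let $\mathcal U$ and $\mathcal V$ be the orthogonal complements of the earlier $u_j$ and $v_j$. Then $T\mathcal U\subset\mathcal V$ and $T^*\mathcal V\subset\mathcal U$, and $\rho_k$ is the norm of either restriction. A maximizing pair therefore satisfies

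$$
\|Tu_k-\rho_kv_k\|^2=\|Tu_k\|^2-\rho_k^2\le0,
$$

and similarly $T^*v_k=\rho_ku_k$.

If $T$ is compact and $\rho_k>0$, choose a unit $u_k\in\mathcal U$ with $\|Tu_k\|=\rho_k$ and put $v_k=Tu_k/\rho_k$. If $\rho_k=0$, any admissible pair is a maximizer. ∎

*Proof of Corollary 3.1.* For $i=2,3$, the operator $C_{ii.1}=I-C_{i1}C_{1i}$ is one-to-one by Assumption 3.1 and (3.1). By the Fredholm alternative it has a bounded inverse. Since $C_{32.1}$ is compact, so are $T$ and $K$. Also $R_2$ and $R_3$ are bounded below, so their ranges are closed, and in particular $\operatorname{ran}R_2=\mathcal L_2$.

If $Ef=0$, then $R_3f=Ff\in\operatorname{ran}R_2$, and the two assumptions give $f=0$. Hence $C_0$ is one-to-one. If $Q(f_1,f_2,f_3)=0$, then $\sum_iZ_if_i=0$, and applying $P_3,P_2,P_1$ in turn gives $f_3=0$, $f_2=0$ and $f_1=0$. Both $C_0$ and $Q$ differ from the identity by compact operators, so both have bounded inverses.

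The remaining statements follow from Theorem 3.1, (3.3) and Lemma A.1, because $\alpha\mapsto\alpha/\sqrt{1+\alpha^2}$ is increasing. ∎

## References

[1] Anderson, W.N. and Trapp, G.E. (1975). Shorted operators. II. *SIAM J. Appl. Math.* **28** 60–71.

[2] Baker, C.R. (1973). Joint measures and cross-covariance operators. *Trans. Amer. Math. Soc.* **186** 273–289.

[3] Björck, Å. and Golub, G.H. (1973). Numerical methods for computing angles between linear subspaces. *Math. Comp.* **27** 579–594.

[4] Dauxois, J., Nkiet, G.M. and Romain, Y. (2004). Canonical analysis relative to a closed subspace. *Linear Algebra Appl.* **388** 119–145.

[5] Eubank, R.L. and Hsing, T. (2008). Canonical correlation for stochastic processes. *Stochastic Process. Appl.* **118** 1634–1661.

[6] Hotelling, H. (1936). Relations between two sets of variates. *Biometrika* **28** 321–377.

[7] Hsing, T. and Eubank, R. (2015). *Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators.* Chichester: Wiley.

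[8] Huang, Q. and Renaut, R. (2015). Functional partial canonical correlation. *Bernoulli* **21** 1047–1066. arXiv:1506.00414.

[9] Knyazev, A., Jujunashvili, A. and Argentati, M. (2007). Angles between infinite dimensional subspaces with applications to the Rayleigh–Ritz and alternating projectors methods. arXiv:0705.1023.

[10] Parzen, E. (1961). An approach to time series analysis. *Ann. Math. Statist.* **32** 951–989.

[11] Rao, B.R. (1969). Partial canonical correlations. *Trabajos de Estadística y de Investigación Operativa* **20** 211–219.

[12] Roy, S.N. (1957). *Some Aspects of Multivariate Analysis.* New York: Wiley.

[13] Sunder, V.S. (1988). $N$ subspaces. *Canad. J. Math.* **40** 38–54.

[14] Yamamoto, M. and Terada, Y. (2026). Functional multiple-set canonical correlation analysis revisited: From finite-dimensional samples to infinite-dimensional populations. arXiv:2608.22170.

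[15] Zhu, P. and Knyazev, A.V. (2012). Angles between subspaces and their tangents. arXiv:1209.0523.
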